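# Quasi-maximum likelihood estimation of asymmetric double autoregressions with unequal orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian quasi-maximum likelihood estimator (QMLE) of the asymmetric linear double autoregression is known to be asymptotically normal under a fractional moment, provided that the mean and volatility have the same order and all volatility coefficients are positive. We relax both restrictions without weighting the likelihood. The key fact is that, for a bounded innovation density, dividing a past observation by the current volatility gains one moment for each active volatility lag, as long as these lags are coprime. Two lags therefore give a nondegenerate root-$n$ limit for every mean order. With one lag, under mild further conditions, the information is finite exactly when $E|y_t|<\infty$. When it is infinite, we find the exact rate of the additional mean coefficients, which is faster than root-$n$, and their asymptotic law. Null volatility coefficients are also treated.

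## 1 Introduction

Financial returns often combine a predictable mean, clustered volatility and few finite moments. Double autoregressive (DAR) models suit such data because their Gaussian QMLE is asymptotically normal under a fractional moment, that is, a moment of some positive order. Ling (2007) proved this for the original DAR model. Tan and Zhu (2020, Theorem 2) proved it for their asymmetric version of the linear DAR model of Zhu, Zheng and Li (2018). All three models are special cases of

$$
y_t=\mu_t+\sigma_t\eta_t,\qquad \mu_t=\sum_{i=1}^p\alpha_iy_{t-i},\qquad 
\sigma_t^\delta=\omega+\sum_{i=1}^q\left(\beta_{i+}|y_{t-i}^+|^\delta+\beta_{i-}|y_{t-i}^-|^\delta\right),\tag{1.1}
$$

where $y^+=\max(y,0)$, $y^-=\min(y,0)$, $\omega>0$, $\beta_{i\pm}\ge0$, and $\delta\in[1,2]$ is known. The model of Tan and Zhu has $\delta=1$.

These theorems require $p=q$ and positive volatility coefficients, which make the ratios $y_{t-j}/\sigma_t$ in the score bounded. Tan and Zhu (2020, Remark 1) leave the case $p>q$ open, and suggest that another estimator is needed, such as the self-weighted one of Ling (2005). Positivity also matters in practice: in their fit to the S&P500 Index, the estimates of $\beta_{1+}$ and $\beta_{2+}$ lie within one standard error of zero.

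The closest work on unequal orders is Jiang, Li and Zhu (2020), who study the symmetric model with $\delta=2$ and an intercept in the mean. Their limit theorem for the unweighted QMLE assumes $Ey_t^6<\infty$, the condition used by Francq and Zakoïan (2007) for ARCH models with null coefficients. Away from the boundary they can drop their weights if $Ey_t^2<\infty$, or if every lag in the mean also enters the volatility. Otherwise they regard the weights as apparently necessary. This paper shows that they are not, and makes three contributions.

First, Section 2 determines the moments of $y_{t-j}/\sigma_t$. If $s$ coprime lags enter the volatility with both signs, this ratio has $s$ more moments than $y_t$, as far as the innovations allow. The number $s$ cannot be improved.

Secondly, Section 3.1 extends Theorem 2 of Tan and Zhu to arbitrary orders and null coefficients. For a bounded innovation density, its conclusion holds for every $p$ as soon as $q\ge2$. Under geometric mixing, a root-$n$ limit exists for $q=1$ as well, even if the information is infinite.

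Thirdly, Section 3.2 analyses the case $q=1<p$. If $E|y_t|=\infty$, the estimators of $\alpha_2,\dots,\alpha_p$ converge at the exact rate $\gamma_n$ given by $\gamma_n^2=nE\min(|y_t|,\gamma_n)$, and behave like least squares estimators in an i.i.d. regression. Fast rates are familiar for linear models with regularly varying noise (Davis and Resnick, 1986). Here the noise has four moments, and regular variation is not assumed.

Section 4 concludes, and the Appendix contains the proofs. We write $\to_{\mathcal L}$ for convergence in distribution and $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Asymmetric double autoregression with unequal orders

Let $m=\max(p,q)$, put $\beta_{i\pm}=0$ for $i>q$, and define

$$
S=\{i:\beta_{i+}>0\text{ and }\beta_{i-}>0\},\qquad s=|S|,\qquad N_t=1+\sum_{i=0}^{m-1}|y_{t-i}|.
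$$

We call the elements of $S$ active lags. The condition $\gcd(S)=1$ includes $S\ne\emptyset$. Let $\mathcal F_t=\sigma(y_u:u\le t)$.

**Assumption 1.** $\{y_t\}$ is a strictly stationary and ergodic solution of (1.1), and $E|y_t|^\kappa<\infty$ for some $\kappa>0$.

**Assumption 2.** The $\eta_t$ are i.i.d. with mean zero, variance one and a continuous positive density $f$, and $\eta_t$ is independent of $\mathcal F_{t-1}$.

Conditions for Assumption 1 can be found in Tan and Zhu (2020, Theorem 1 and Remark 1) and in Cline and Pu (2004).

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $f$ is bounded and $\gcd(S)=1$.*

*(i) If $0<r<s+\kappa$ and $E|\eta_t|^r<\infty$, then $E(N_{t-1}/\sigma_t)^r<\infty$.*

*(ii) If $j\le m$ and $j\notin S$, there is $c>0$ such that*
$$P(|y_{t-j}|/\sigma_t>cz)\ge cz^{-s}P(|y_t|>z)\qquad\text{for all }z\ge1.$$
*In particular, $E|y_t|^r=\infty$ implies $E|y_{t-j}/\sigma_t|^{s+r}=\infty$.*

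The reason is that a large observation reaches $\sigma_t$ along $s$ disjoint chains of active lags. For $\sigma_t$ to be $z$ times smaller than that observation, cancellations must occur on every chain, and each chain costs a probability of about $1/z$. Cline and Pu (2004) also show that the process stays away from the coordinate hyperplanes with high probability. Counting the chains is what gives the exact exponent.

**Remark 1.** Coprimality cannot be dropped. If all $\alpha_i$ vanish and only even lags appear, the even and odd subsequences of the causal solution are independent. Then $y_{t-1}/\sigma_t$ has no more moments than $y_t$.

## 3 Model estimation

### 3.1 Quasi-maximum likelihood estimation

Let $\theta=(\alpha',\beta')'\in\mathbb R^d$, where $d=p+2q+1$, $\alpha=(\alpha_1,\dots,\alpha_p)'$ and $\beta=(\omega,\beta_{1+},\dots,\beta_{q+},\beta_{1-},\dots,\beta_{q-})'$. The true value is $\theta_0$, and $\mu_t$, $\sigma_t$ and $S$ always refer to it. Put $Y_t=(y_t,\dots,y_{t-p+1})'$ and

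$$X_t=(1,|y_t^+|^\delta,\dots,|y_{t-q+1}^+|^\delta,|y_t^-|^\delta,\dots,|y_{t-q+1}^-|^\delta)'.$$

Given $y_{1-m},\dots,y_n$, the QMLE is

$$
\hat\theta_n=\arg\max_{\theta\in\Theta}\sum_{t=1}^n\ell_t(\theta),\qquad 
\ell_t(\theta)=-\frac1\delta\ln(\beta'X_{t-1})-\frac{(y_t-\alpha'Y_{t-1})^2}{2(\beta'X_{t-1})^{2/\delta}} .
$$

**Assumption 3.** $\Theta$ is a compact subset of $\mathbb R^p\times(0,\infty)\times[0,\infty)^{2q}$ and contains a relative neighbourhood of $\theta_0$ in that set.

**Assumption 4.** $\{y_t\}$ is $\beta$-mixing at a geometric rate.

Assumption 4 is used only when the information may be infinite. It follows from geometric ergodicity (Bradley, 2005, Theorem 3.7), which the stationarity results cited above provide.

Let $A_t=Y_{t-1}/\sigma_t$ and $B_t=X_{t-1}/\sigma_t^\delta$. For $h=(u',v')'\in\mathbb R^p\times\mathbb R^{2q+1}$, write $a_t(h)=u'A_t$ and $b_t(h)=v'B_t$. Define the cone of admissible directions and the subspace of directions with finite information by

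$$
\begin{aligned}
\Lambda&=\{h:v_i\ge0\text{ whenever the $i$th entry of }\beta_0\text{ is zero}\},\\
V&=\{h:E(u'A_t)^2<\infty,\text{ and }v_i=0\text{ whenever }EB_{ti}^2=\infty\}.
\end{aligned}
$$

When $E\eta_t^4<\infty$, define symmetric operators $\Sigma$ and $\Omega$ on $V$ by

$$
h'\Sigma h=E\left\{a_t^2(h)+\frac{2}{\delta^2}b_t^2(h)\right\},\qquad 
h'\Omega h=E\left\{a_t(h)\eta_t+\frac1\delta b_t(h)(\eta_t^2-1)\right\}^2 .
$$

Both are positive definite, because $\eta_t$ and $(y_{t-1},\dots,y_{t-m})$ have positive densities. Let $\xi\sim N(0,\Sigma^{-1}\Omega\Sigma^{-1})$ on $V$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. In (ii) and (iii), suppose also that $E\eta_t^4<\infty$.*

*(i) $\hat\theta_n\to\theta_0$ almost surely.*

*(ii) If $V=\mathbb R^d$, then*
$$
\sqrt n(\hat\theta_n-\theta_0)\to_{\mathcal L}\arg\min_{h\in\Lambda\cap V}(h-\xi)'\Sigma(h-\xi).\tag{3.1}
$$

*(iii) Under Assumption 4, $\hat\theta_n-\theta_0=O_p(\sqrt{\ln n/n})$. If in addition $f$ is bounded and $\gcd(S)=1$, then (3.1) holds whatever $V$ is.*

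Projections on a cone are the usual limits at a boundary point (Andrews, 1999). If $p=q$ and $S=\{1,\dots,q\}$, then $A_t$ and $B_t$ are bounded and $\Lambda=V=\mathbb R^d$. Thus (i) and (ii) contain Theorem 2 of Tan and Zhu (2020).

In general, $\|A_t\|\le N_{t-1}/\sigma_t$ and $B_{ti}\le(N_{t-1}/\sigma_t)^\delta$, and $B_{ti}$ is bounded when its coefficient is positive. Theorem 1(i) with $r=2$ or $r=2\delta$ therefore gives the following result, which needs no mixing assumption.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, $E\eta_t^4<\infty$ and $f$ is bounded.*

*(i) If $q\ge2$ and $S=\{1,\dots,q\}$, then for every $p$,*
$$\sqrt n(\hat\theta_n-\theta_0)\to_{\mathcal L}N(0,\Sigma^{-1}\Omega\Sigma^{-1}),$$
*and the $d\times d$ covariance matrix is nonsingular.*

*(ii) If $\gcd(S)=1$ and $s+\kappa>2\delta$, or if $E|y_t|^{2\delta}<\infty$, then (3.1) holds with $V=\mathbb R^d$.*

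For $\delta=1$, two coprime active lags thus suffice, whatever the other coefficients are. This covers the pattern suggested by the S&P500 fit of Tan and Zhu, in which lags 3 and 4 are significant for both signs. For $\delta=2$, the sixth moment is replaced by the fourth in general, and by a fractional moment when there are four coprime active lags. The proofs are unchanged if $\beta_{i+}=\beta_{i-}$ is imposed in estimation.

### 3.2 Models with one volatility lag

Now let $q=1<p$ and $S=\{1\}$. Put $\alpha_*=(\alpha_2,\dots,\alpha_p)'$ and $Z_t=(y_{t-2},\dots,y_{t-p})'/\sigma_t$. Let $\hat J_n$ be the matrix $\sum_{t=1}^nZ_tZ_t'$ with $\sigma_t$ replaced by its fitted value. Let $(\tilde Z_t,\tilde\eta_t)$ be i.i.d. copies of $(Z_1,\eta_1)$, and set $\tilde J_n=\sum_{t=1}^n\tilde Z_t\tilde Z_t'$. Finally, let $\gamma_n$ be the unique positive solution of

$$\gamma_n^2=nE\min(|y_t|,\gamma_n).$$

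**Theorem 3.** *In this setting, suppose that Assumptions 1–4 hold, $E\eta_t^4<\infty$ and $\sup_x(1+|x|)f(x)<\infty$. Suppose also that $p=2$ or $\alpha_{*0}\ne0$.*

*(i) For all unit vectors $u\in\mathbb R^{p-1}$ and all $z\ge1$,*
$$cE\min(|y_t|,z)\le E\min\{(u'Z_t)^2,z^2\}\le CE\min(|y_t|,z).$$
*Hence $V=\mathbb R^d$ if $E|y_t|<\infty$, and $V=\{h:u_2=\dots=u_p=0\}$ otherwise.*

*(ii) If $E|y_t|=\infty$, then $\gamma_n/\sqrt n\to\infty$. The laws of*
$$
\left(\gamma_n^{-2}\hat J_n,\ \gamma_n(\hat\alpha_{*n}-\alpha_{*0})\right)\quad\text{and}\quad
\Big(\gamma_n^{-2}\tilde J_n,\ \gamma_n\tilde J_n^{-1}\sum_{t=1}^n\tilde Z_t\tilde\eta_t\Big)
$$
*are tight, and the Prokhorov distance between them tends to zero.*

*(iii) If $E|y_t|=\infty$ and $2\le j\le p$, both $\gamma_n|\hat\alpha_{jn}-\alpha_{j0}|$ and its reciprocal are $O_p(1)$. If moreover $\eta_t$ is normal, then $\hat J_n^{1/2}(\hat\alpha_{*n}-\alpha_{*0})\to_{\mathcal L}N(0,I_{p-1})$.*

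The density condition is the one used by Cline and Pu (2004). If $P(|y_t|>z)$ is of exact order $z^{-\kappa_0}$, then $\gamma_n$ is of order $n^{1/(1+\kappa_0)}$ for $\kappa_0<1$ and of order $\sqrt{n\ln n}$ for $\kappa_0=1$. When $E|y_t|=\infty$, Theorem 2(iii) shows that the other four parameters have the same root-$n$ normal limit as if $\alpha_{*0}$ were known. In particular, the condition $q\ge2$ in Corollary 1(i) is sharp.

**Remark 2.** An infinite mean is compatible with all the assumptions, for any $p$ and $q$. Take $\delta=1$, normal innovations and $\beta_{1\pm}=1.5$. Since $E\ln|1.5\eta_t|<0$, Theorem 1(i) of Tan and Zhu applies with a small $\kappa$ when the other lag coefficients are small. However, $E|y_t|\ge1.5E|\eta_t|E|y_{t-1}|$ and $1.5E|\eta_t|>1$, so $E|y_t|=\infty$.

## 4 Conclusion and discussion

The robustness of the Gaussian QMLE to heavy tails does not depend on matching each lag in the mean with a lag in the volatility. Two volatility lags control any number of lags in the mean. With one lag, heavy tails make the estimators of the unmatched coefficients converge faster.

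Two cases remain incomplete. If the information is infinite and $S$ is empty or has a common divisor, we obtain the rate $\sqrt{\ln n/n}$ but no limit law. If $q=1$, $p\ge3$ and $\alpha_{*0}=0$, Theorem 2(iii) gives the root-$n$ limit, but we do not determine the exact rates in its degenerate directions.

## Appendix: Technical proofs

### A.1 Proof of Theorem 1

Put
$$T_t=\sigma_t+|\mu_t|,\qquad D_t=\max(1,\sigma_t/|y_t|),\qquad R_t=\max(1,N_t/N_{t-1}).$$
From (1.1),

$$c\Big(1+\sum_{i\in S}|y_{t-i}|\Big)\le\sigma_t\le T_t\le CN_{t-1}.\tag{A.1}$$

Since $R_t\le1+|y_t|/N_{t-1}$, we have $R_t\le C(1+|\eta_t|)$, and $R_t\le C$ when $|y_t|\le T_t$. Boundedness of $f$ gives $P(|y_t|\le x\mid\mathcal F_{t-1})\le Cx/\sigma_t$. Separating the cases $D_t>1$ and $D_t=1$, we obtain

$$E(R_t^rD_t^\nu\mid\mathcal F_{t-1})\le C\qquad\text{if }0\le\nu<1\text{ and }E|\eta_t|^r<\infty.\tag{A.2}$$

**Lemma 1.** *If $\gcd(S)=1$, there is $K$ such that, for each $k\ge K$,*
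$$(|y_{t-k}|/\sigma_t)^s\le C_k\prod_{t-k<u<t}D_u .$$

*Proof.* Let $\bar q=\max S$. Choose $k_0\ge1$ such that every integer $\ge k_0$ is a sum of elements of $S$, and let $K=s(k_0+2\bar q)+1$. Consider the directed graph on $\{0,\dots,k\}$ with arcs $j\to j+i$ for $i\in S$. There is no arc from $0$ to $k$.

Delete at most $s-1$ vertices other than $0$ and $k$. Three objects survive:

- an interval of $k_0+2\bar q$ consecutive interior vertices;
- one of the $s$ disjoint progressions $\{i,i+\bar q,i+2\bar q,\dots\}$, $i\in S$;
- one of the $s$ disjoint progressions $\{k-i,k-i-\bar q,\dots\}$, $i\in S$.

The first progression meets the first $\bar q$ points of the interval, and the second meets its last $\bar q$ points. The two meeting points are more than $k_0$ apart, so they can be joined inside the interval. Hence a path from $0$ to $k$ survives. By Menger's theorem, the original graph has $s$ paths from $0$ to $k$ with disjoint interiors.

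Shift these paths by $t-k$. An arc $u\to u'$ gives $|y_u|\le C\sigma_{u'}$, and every vertex satisfies $\sigma_u\le D_u|y_u|$. Each path therefore bounds $|y_{t-k}|/\sigma_t$ by a constant times the product of $D_u$ over its interior. Multiplying the $s$ bounds proves the lemma, since $D_u\ge1$. ∎

*Proof of Theorem 1(i).* Let $L=K+m$. By Lemma 1, $(N_{t-K}/\sigma_t)^s\le C\prod_{t-L<u<t}D_u$. Write $r=\nu s+\kappa'$ with $0<\nu<1$ and $0\le\kappa'\le\kappa$, taking $\kappa'=0$ if $r<s$. Then

$$
\Big(\frac{N_{t-1}}{\sigma_t}\Big)^r=\Big(\frac{N_{t-1}}{N_{t-K}}\Big)^rN_{t-K}^{\kappa'}\Big(\frac{N_{t-K}}{\sigma_t}\Big)^{\nu s}\le CN_{t-L}^{\kappa'}\prod_{t-L<u<t}R_u^rD_u^\nu .
$$

Repeated use of (A.2) gives

$$E\{(N_{t-1}/\sigma_t)^r\mid\mathcal F_{t-L}\}\le CN_{t-L}^{\kappa'},\tag{A.3}$$

and the right side is integrable. ∎

Call a nonnegative stationary sequence $Q_t$ *tame* if $E(Q_t^c\mid\mathcal F_{t-k})\le C$ for some $c>0$ and some $k$. Such a bound persists for smaller $c$ and larger $k$. Sums, products and time shifts of tame sequences are tame, by the Cauchy–Schwarz inequality.

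**Lemma 2.** *Under the assumptions of Theorem 1, the ratio of any two of $N_t,\sigma_t,T_t,|y_t|$ and their fixed time shifts is tame.*

*Proof.* By (A.2) and (A.3), the ratios $N_{t-1}/\sigma_t$, $\sigma_t/|y_t|$, $|y_t|/N_t$ and $N_t/N_{t-1}$ are tame. They form a cycle, so every ratio of these four variables is a product of them. Time shifts and (A.1) give the rest. ∎

*Proof of Theorem 1(ii).* Let $\tau=t-m-1$ and $x=N_\tau$. Lemma 1 gives $|y_{\tau-k}|/x\le C_k\prod_{\tau-k<u\le\tau}D_u$ for $k\ge K$. By (A.2) and Lemma 2, for a large fixed $k$, both $|y_{\tau-k}|/x$ and $x/\min_{0\le i<m}|y_{\tau-i}|$ have a bounded fractional moment given $\mathcal F_{\tau-k}$. Condition on $|y_{\tau-k}|>z$. It follows that, for small $c$, the event

$$\mathcal A=\Big\{x>cz,\ \min_{0\le i<m}|y_{\tau-i}|\ge cx\Big\}\in\mathcal F_\tau$$

has probability at least $P(|y_t|>z)/2$.

For each $j\le m$ outside $S$, choose a sign $\varsigma_j$ with $\beta_{j\varsigma_j}=0$. Consider the box

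$$y_{t-j}\in\varsigma_j[x,2x]\quad(j\notin S),\qquad |y_{t-j}|\le x/z\quad(j\in S).$$

On $\mathcal A$ and this box, $|y_{t-j-\bar q}|\ge cx$ for $1\le j\le m$, because $j+\bar q\notin S$ and $j+\bar q\le2m$. Thus $cx\le\sigma_{t-j}\le T_{t-j}\le Cx$. Since $f$ is continuous and positive, each successive conditional density is at least $c/x$ on $[-2x,2x]$. On $\mathcal A$, the law of $(y_{t-1},\dots,y_{t-m})$ given $\mathcal F_\tau$ therefore dominates $cz^{-s}$ times the uniform law on the box.

On $\mathcal A$ and the box we also have $\sigma_t\le C(1+x/z)\le Cx/z$ and $x\le N_{t-1}\le Cx$. Let $u\in\mathbb R^m$ be a unit vector supported outside $S$. Varying the coordinate with the largest $|u_j|$ shows that $|\sum_ju_jy_{t-j}|\ge x/(4\sqrt m)$ on at least half of the box. Hence, uniformly in $u$ and $z\ge1$,

$$P\Big(\Big|\sum_ju_jy_{t-j}\Big|\ge cN_{t-1},\ N_{t-1}\ge cz\sigma_t\Big)\ge cz^{-s}P(|y_t|>z).\tag{A.4}$$

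A coordinate vector $u$ gives the tail bound. Integrating that bound against $z^{s+r-1}$ gives the moment statement. ∎

### A.2 Proof of Theorem 2

For $b>-1$, let $\lambda=(1+b)^{-1/\delta}$ and

$$g(a,b,e)=\ln\lambda-\tfrac12\lambda^2(e-a)^2+\tfrac12e^2 .$$

Then $g_t(h):=g(a_t(h),b_t(h),\eta_t)$ equals $\ell_t(\theta_0+h)-\ell_t(\theta_0)$. We use the same subscript convention for other functions of $(a,b,e)$. Put $G_n(h)=\sum_{t=1}^ng_t(h)$ and $\hat h=\hat\theta_n-\theta_0$, so that $G_n(\hat h)\ge0$. For fixed $a$ and $b$,

$$Eg(a,b,\eta_t)=-\tfrac12(\lambda^2-1-\ln\lambda^2)-\tfrac12\lambda^2a^2,\tag{A.5}$$

which is negative unless $a=b=0$.

*Proof of Theorem 2(i).* On $\Theta-\theta_0$, the function $g_t$ is continuous and bounded above by the integrable variable $C+\ln\sigma_t+\eta_t^2/2$. For $h\ne0$, the pair $(a_t(h),b_t(h))$ is nonzero with positive probability, so $Eg_t(h)\in[-\infty,0)$.

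We follow Wald's argument. By monotone convergence, each $h\ne0$ has a neighbourhood over which the supremum of $g_t$ has negative mean. Finitely many such neighbourhoods cover $\{h\in\Theta-\theta_0:\|h\|\ge\epsilon\}$. By the ergodic theorem, $G_n$ is almost surely eventually negative on this set. ∎

Let $\Lambda_0=\{h\in\Lambda:\|h\|\le\epsilon_0\}$. Choose $\epsilon_0\le1$ so small that $\theta_0+\Lambda_0\subset\Theta$ and $b_t(h)\ge-1/2$ on $\Lambda_0$. This is possible because $B_t\ge0$ and $\beta_0'B_t=1$. By (i), $\hat h\in\Lambda_0$ eventually.

Write $w=(a^2+b^2)^{1/2}$. The linear and quadratic Taylor terms of $g$ are

$$g^{(1)}=ae+\frac{b(e^2-1)}\delta,\qquad g^{(2)}=-\frac{a^2}2-\frac{2abe}\delta+\frac{b^2\{\delta-(2+\delta)e^2\}}{2\delta^2}.$$

For all $a$ and all $b\ge-1/2$,

$$|g-g^{(1)}|\le Cw^2(1+e^2),\qquad|g-g^{(1)}-g^{(2)}|\le Cw^2\min(1,w)(1+e^2).\tag{A.6}$$

For $w\le1/2$ this is Taylor's theorem. For $w>1/2$ it follows from $\lambda\le2$ and $|\ln\lambda|\le2|b|$.

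Let $\zeta_t=\sup\{w_t(h):h\in V,\|h\|=1\}$, which is square integrable. Define $\Gamma_n\in V$ by $h'\Gamma_n=n^{-1/2}\sum_tg_t^{(1)}(h)$ for $h\in V$. The central limit theorem for stationary ergodic martingale differences gives $\Gamma_n\to_{\mathcal L}N(0,\Omega)$. Let $x_n$ maximize $x'\Gamma_n-x'\Sigma x/2$ over $\Lambda\cap V$. Projection on a closed convex set is continuous, so $x_n$ converges in law to the right side of (3.1).

**Lemma 3.** *For any $\epsilon_n\to0$, uniformly over nonzero $h\in\Lambda_0\cap V$ with $\|h\|\le\epsilon_n$,*
$$G_n(h)=\sqrt n\,h'\Gamma_n-\tfrac n2h'\Sigma h+o_p(n\|h\|^2).$$
*If $\hat x_n\in\Lambda\cap V$ is $O_p(1)$ and $G_n(\hat x_n/\sqrt n)\ge G_n(x_n/\sqrt n)-o_p(1)$, then $\hat x_n-x_n=o_p(1)$.*

*Proof.* The ergodic theorem applies to the coefficients of the quadratic form $g_t^{(2)}$ on $V$, whose mean is $-h'\Sigma h/2$. By (A.6), the remaining error divided by $n\|h\|^2$ is at most $Cn^{-1}\sum_t\zeta_t^2\min(1,\epsilon_n\zeta_t)(1+\eta_t^2)$. The mean of this bound tends to zero.

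For the second claim, note that the value of $x'\Gamma_n-x'\Sigma x/2$ at $x_n$ exceeds its value at any $x\in\Lambda\cap V$ by at least $(x-x_n)'\Sigma(x-x_n)/2$. ∎

*Proof of Theorem 2(ii).* Consistency, Lemma 3 and $G_n(\hat h)\ge0$ give $\sqrt n\hat h=O_p(1)$. Now apply the second claim of Lemma 3 to $\hat x_n=\sqrt n\hat h$. ∎

For part (iii) we measure distance by
$$\rho(h)=[E\min\{1,w_t^2(h)\}]^{1/2}.$$
This function is continuous, symmetric, subadditive and positive off the origin. For $0<\|h\|\le1$, it satisfies $\rho(h)\ge\|h\|\rho(h/\|h\|)\ge c\|h\|$. Put $H_t=\|A_t\|+\|B_t\|$.

**Lemma 4.** *Let $\mathcal K\subset\Lambda_0$ be compact, with $\rho\le\epsilon$ on $\mathcal K$. There is a function $U_t$ of $(A_t,B_t)$ such that*
$$\sup_{\mathcal K}w_t(h)\le U_t\le CH_t\max_{\mathcal K}\|h\|,\qquad E\min(1,U_t^2)\le C\epsilon^2,$$
$$E\sup_{\mathcal K}\Big|\sum_{t=1}^ng_t^{(1)}(h)1\{U_t\le1\}\Big|\le C\sqrt n\,\epsilon .$$
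*The constants do not depend on $\mathcal K$.*

*Proof.* We use Auerbach's construction. Choose a basis $h_1,\dots,h_k\in\mathcal K$ of the span of $\mathcal K$ with maximal volume. By Cramer's rule, every $h\in\mathcal K$ has coordinates in $[-1,1]$ in this basis. Then $U_t=\sum_iw_t(h_i)$ satisfies the first line. The supremum in the second line is at most $\sum_i|\sum_tg_t^{(1)}(h_i)1\{U_t\le1\}|$. Each inner sum is a martingale with variance at most $Cn\epsilon^2$. ∎

**Lemma 5.** *Under Assumption 4, $\rho(\hat h)=O_p(\sqrt{\ln n/n})$. If also $f$ is bounded and $\gcd(S)=1$, then $\rho(\hat h)=O_p(n^{-1/2})$.*

*Proof. Step 1: truncation.* For $b\ge-1/2$ we have $g\le3e^2-(\lambda^2a^2/4-\ln\lambda)$, and the bracket tends to infinity with $w$. Choose $w_0\ge1$ so that the bracket is at least 4 for $w>w_0$. Set $\bar g=g$ for $w\le w_0$, and $\bar g=3e^2-4$ otherwise. Then $g\le\bar g$ and $|\bar g|\le C(1+e^2)$. By (A.5), $E\bar g_t(h)\le-c\rho^2(h)$ on $\Lambda_0$.

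Apply Lemma 4 to $\mathcal K=\{h\in\Lambda_0:\rho(h)\le\epsilon\}$, and put
$$\varphi_t(h)=\bar g_t(h)-g_t^{(1)}(h)1\{U_t\le1\}.$$
Then $E\varphi_t(h)=E\bar g_t(h)$. By (A.6), on $\mathcal K$,

$$|\varphi_t(h)|\le F_t:=C\min(1,U_t^2)(1+\eta_t^2),\qquad EF_t+EF_t^2\le C\epsilon^2 .$$

*Step 2: blocks.* Divide the vectors $(y_t,\dots,y_{t-m})$, $t\le n$, into blocks of length $l=\lceil C\ln n\rceil$. By the coupling lemma of Berbee (1979), the blocks can be replaced by copies such that blocks of equal parity are independent. Each block changes with probability at most the mixing coefficient at lag $l-m$. For large $C$, no block changes with probability tending to one. The coupling does not depend on $\epsilon$.

Let $\Psi=\sum_{t=1}^lF_t$. We always have $E\Psi^2\le Cl^2\epsilon^2$. Under the additional assumptions, use $U_t\le C\epsilon(N_{t-1}/\sigma_t)^2$ and (A.3) with $r=1/2$. They give $E(F_{t+k}\mid\mathcal F_t)\le C\epsilon^{1/4}$ for $k\ge L$. Hence

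$$E\Psi^2\le Cl\epsilon^2\chi,\qquad\text{where }\chi=l\text{ in the first case and }\chi=1+l\epsilon^{1/4}\text{ in the second.}$$

*Step 3: a maximal inequality.* Regard $\varphi_t(h)$ as a function of $(A_t,B_t,\eta_t,1\{U_t\le1\})$. The subgraphs of these functions are defined by a single formula in the real exponential field, with parameter $h$. Every such family is a Vapnik–Chervonenkis class (Laskowski, 1992; Wilkie, 1996), and here its index does not depend on $\epsilon$. By Theorem 2.6.7 of van der Vaart and Wellner (1996), its $L^1(Q)$ covering number at radius $x\|F\|_{Q,1}$ is at most $Cx^{-C}$, for every $Q$ and $0<x<1$.

A bound of the same form holds in $L^2$ for the block sums, with envelope $\Psi$. Indeed,
$$\Big[\sum_{t\le l}\{\varphi_t(h)-\varphi_t(h')\}\Big]^2\le2\Psi\sum_{t\le l}|\varphi_t(h)-\varphi_t(h')|,$$
so it suffices to apply the $L^1$ bound to the measure that weights each point of a block by $\Psi$.

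For a class with such covering numbers, the expected supremum of a centred sum of $k$ i.i.d. terms is at most $C(kE\Psi^2)^{1/2}$ (ibid., Theorem 2.14.1). The required measurability holds because the functions are jointly Borel in $h$ and the data. Treat odd and even blocks separately, and bound an incomplete last block by its envelope. For the coupled sample this gives

$$E\sup_{\mathcal K}\Big|\sum_{t=1}^n\{\varphi_t(h)-E\varphi_t(h)\}\Big|\le C\epsilon\sqrt{n\chi}.\tag{A.7}$$

*Step 4: peeling.* Take $\epsilon=2^j/\sqrt n$. If $\epsilon/2<\rho(\hat h)\le\epsilon$, then $G_n(\hat h)\ge0$ forces the supremum in (A.7) or the last supremum in Lemma 4 to exceed $cn\epsilon^2$. By Markov's inequality, this happens together with a successful coupling with probability at most $C2^{-j}\sqrt\chi$.

In the first case, sum over $j$ with $2^j\ge M\sqrt l$. In the second case $\sqrt\chi\le C2^{j/8}$, and we sum over $j$ with $2^j\ge M$. Letting $M\to\infty$ completes the proof. ∎

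*Proof of Theorem 2(iii).* The rate follows from Lemma 5 and $\rho(h)\ge c\|h\|$. It remains to prove (3.1).

*Step 1: directions with infinite information.* The orthogonal projections on $V$ and $V^\perp$ map $\Lambda$ into itself. Write $\hat h=\hat x_n/\sqrt n+h^\perp$ accordingly. By Lemma 5 and subadditivity, $\hat x_n$ and $\sqrt n\rho(h^\perp)$ are $O_p(1)$. We may therefore fix a large $M$ and work on the event that $h^\perp$ belongs to

$$\mathcal K_n=\{h\in\Lambda_0\cap V^\perp:\rho(h)\le M/\sqrt n\}.$$

Entries of $B_t$ with infinite second moment have null coefficients. So each nonzero $h\in\Lambda\cap V^\perp$ has $v\ge0$, and hence $Ew_t^2(h)=\infty$. Fatou's lemma and compactness of the unit sphere show that $\rho(h)/\|h\|\to\infty$ as $h\to0$ in this cone. Thus $\epsilon_n:=\max_{\mathcal K_n}\|h\|=o(n^{-1/2})$. It is now enough to check the hypothesis of Lemma 3 for $\hat x_n$.

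*Step 2: ordinary observations.* Take $U_t$ from Lemma 4 for $\mathcal K_n$, and let $\mathcal E=\{t\le n:U_t>1\}$. Taking expectations shows that $\sum_{\mathcal E}(1+\eta_t^2)=O_p(1)$.

Let $x$ be either $\hat x_n$ or $x_n$. Since $E\zeta_t^2<\infty$, we have $\max_{t\le n}w_t(x/\sqrt n)=o_p(1)$. Consequently $\sum_{\mathcal E}g_t(x/\sqrt n)=o_p(1)$.

On $\{w\le2,b\ge-1/2\}$, the Hessian of $g$ in $(a,b)$ is bounded by $C(1+e^2)$. So, with probability tending to one, all $t\notin\mathcal E$ satisfy

$$|g_t(h^\perp+x/\sqrt n)-g_t(h^\perp)-g_t(x/\sqrt n)|\le C(1+\eta_t^2)U_t\zeta_t\|x\|/\sqrt n .$$

For every $z>0$, Lemma 4 gives

$$\sqrt nE\{\min(1,U_t)\zeta_t\}\le C\sqrt n\,\epsilon_nzE\zeta_t+CM[E\zeta_t^21\{H_t>z\}]^{1/2}.$$

This tends to zero as $n\to\infty$ and then $z\to\infty$. Therefore

$$\sum_{t\notin\mathcal E}g_t(h^\perp+x/\sqrt n)=\sum_{t\notin\mathcal E}g_t(h^\perp)+G_n(x/\sqrt n)+o_p(1).\tag{A.8}$$

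The right side is $O_p(1)$, by (A.6) and Lemmas 3 and 4.

*Step 3: exceptional observations.* Since $G_n(\hat h)\ge0$, it follows that $\sum_{\mathcal E}g_t(\hat h)\ge-O_p(1)$. As $\lambda\le2$, the residuals $\hat\eta_t=\lambda_t(\hat h)\{\eta_t-a_t(\hat h)\}$ then satisfy $\sum_{\mathcal E}\hat\eta_t^2=O_p(1)$.

Put $h^\dagger=h^\perp+x_n/\sqrt n$. Passing from $\hat h$ to $h^\dagger$ multiplies $\lambda_t$ by $1+o_p(1)$ and shifts $a_t$ by $o_p(1)$, uniformly in $t\le n$. Hence

$$\sum_{\mathcal E}|g_t(h^\dagger)-g_t(\hat h)|\le o_p(1)\sum_{\mathcal E}(1+\hat\eta_t^2)=o_p(1).$$

With probability tending to one, $h^\dagger\in\Lambda_0$ and so $G_n(\hat h)\ge G_n(h^\dagger)$. Together with (A.8), this gives $G_n(\hat x_n/\sqrt n)\ge G_n(x_n/\sqrt n)-o_p(1)$, as required. ∎

### A.3 Proof of Theorem 3

Here $s=1$ and $m=p$. The density condition gives

$$P(|y_t|\le x\mid\mathcal F_{t-1})\le Cx/T_t.\tag{A.9}$$

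This is immediate if $|\mu_t|\le\sigma_t$ or $x\ge|\mu_t|/2$. Otherwise the conditional density of $y_t$ on $[-x,x]$ is at most $C/|\mu_t|$. As in (A.2), it follows that

$$E\{R_t(T_t/|y_t|)^\nu\mid\mathcal F_{t-1}\}\le C\qquad(0\le\nu<1).\tag{A.10}$$

Define the $\mathcal F_{t-2}$-measurable variables
$$W_t=\sum_{i=2}^p|y_{t-i}|,\qquad \mu_t^\circ=\sum_{i=2}^p\alpha_{i0}y_{t-i},$$
and note that $|\mu_t^\circ|+|y_{t-1}|\le CT_t$. If $\alpha_{*0}\ne0$, let $j\ge2$ be the smallest index with $\alpha_{j0}\ne0$. Then $P(|\mu_t^\circ|\le x\mid\mathcal F_{t-j-1})\le Cx/\sigma_{t-j}$, so $\sigma_{t-j}/|\mu_t^\circ|$ is tame. In that case, each variable in Lemma 2 divided by $|\mu_t^\circ|$ is tame.

**Lemma 6.** *There is $c>0$ such that, for every sufficiently large fixed $k$, the product $\Pi_t=\prod_{t-k<u<t}R_u$ satisfies*
$$E\{\Pi_t(W_{t+1}/T_t)^{1+c}\mid\mathcal F_{t-k}\}\le C.$$

*Proof.* We have $W_{t+1}\le C\sum_{\tau=t-p+2}^tT_\tau$, which settles the case $p=2$. Let $p\ge3$, so that $\alpha_{*0}\ne0$. It suffices to prove, for $t-p+2\le\tau<t$ and $0<\epsilon<1$, that

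$$E(\Pi_t1\{T_t\le\epsilon T_\tau\}\mid\mathcal F_{t-k})\le C\epsilon^{1+c'}\quad\text{for some }c'>0.\tag{A.11}$$

By tameness, there is $\vartheta\in(0,1)$ such that, for large $k$, all $\tau\le u<t$ and all $x>0$,
$$P(|\mu_{u+1}^\circ|\le xT_\tau\mid\mathcal F_{t-k})\le Cx^{4\vartheta}.$$
Put $\epsilon_u=\epsilon^{\vartheta^{t-u}}$. If $T_t\le\epsilon T_\tau$, there is $u\in[\tau,t-1]$ with $T_u>\epsilon_uT_\tau$ and $T_{u+1}\le\epsilon_{u+1}T_\tau$. For this $u$, the event
$$\mathcal A_u=\{|\mu_{u+1}^\circ|\le C\epsilon_{u+1}T_\tau\}\in\mathcal F_{u-1}$$
occurs, and

$$\frac{\epsilon_u}{\epsilon}<\frac{T_u}{T_t}\le C\prod_{v=u}^{t-1}\frac{T_v}{|y_v|}.$$

Apply Markov's inequality with exponent $\nu<1$, and use (A.10) for $v=t-1,\dots,u$. Then use the Cauchy–Schwarz inequality for the remaining factors of $\Pi_t$. The left side of (A.11) is at most

$$C\sum_u(\epsilon/\epsilon_u)^\nu P(\mathcal A_u\mid\mathcal F_{t-k})^{1/2}\le C\sum_u\epsilon^\nu\epsilon_u^{-1}\epsilon_{u+1}^{2\vartheta}=C\sum_u\epsilon^\nu\epsilon_u\le C\epsilon^{\nu+\vartheta^p}.$$

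Choosing $\nu>1-\vartheta^p$ proves (A.11). ∎

*Proof of Theorem 3(i).* We have $\|Z_t\|\le CW_t/(1+|y_{t-1}|)$. By (A.9),

$$E\{\min(\|Z_t\|^2,z^2)\mid\mathcal F_{t-2}\}\le\frac C{T_{t-1}}\int_0^\infty\min\Big\{\frac{W_t^2}{(1+x)^2},z^2\Big\}dx\le C\frac{W_t}{T_{t-1}}\min(W_t,z).$$

Moreover, $\min(W_t,z)\le\Pi_{t-1}\min(N_{t-1-k},z)$.

Let $Q_t\ge1$ be tame and $\mathcal F_{t-2}$-measurable. For small $c$ and large $k$, Lemma 6 and Hölder's inequality bound $E(\Pi_{t-1}Q_t^cW_t/T_{t-1}\mid\mathcal F_{t-1-k})$ by a constant. Therefore, for $z\ge1$,

$$E\{Q_t^c\min(\|Z_t\|^2,z^2)\}\le CE\min(N_t,z)\le CE\min(|y_t|,z).\tag{A.12}$$

Taking $Q_t=1$ gives the upper bound.

For the lower bound, put $Z_t^{(z)}=Z_t\min(1,z/\|Z_t\|)$. By (A.4), $P(|u'Z_t^{(z)}|\ge cx)\ge cx^{-1}P(|y_t|>x)$ for $1\le x\le z$. Multiply by $x$ and integrate, using the bound at $x=1$ on $(0,1)$. This yields

$$E\min\{(u'Z_t)^2,z^2\}\ge E(u'Z_t^{(z)})^2\ge cE\min(|y_t|,z).\tag{A.13}$$

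The description of $V$ follows because $A_{t1}$ and $B_t$ are bounded. ∎

From now on $E|y_t|=\infty$. Since $\gamma_n\to\infty$, we have $\gamma_n^2/n=E\min(|y_t|,\gamma_n)\to\infty$. Put $\iota_t=\min(1,\|Z_t\|^2/\gamma_n^2)$. By (A.12), $E\iota_t\le C/n$. The next lemma says that large values of $Z_t$ do not cluster.

**Lemma 7.** *There is $c>0$ such that $E\{\iota_0(1+\eta_0^2)\iota_k\}\le Cn^{-1-c}$ for all $k\ge1$.*

*Proof.* For $k\ge L$, (A.3) gives $E(\iota_k\mid\mathcal F_0)\le C\gamma_n^{-1/2}$, which suffices. Let $1\le k<L$.

If $p=2$, then $\|Z_k\|\le CD_{k-1}$, and we put $Q_t=1$. Otherwise put $Q_t=1+N_{t-2}/|\mu_t^\circ|$, which is tame and $\mathcal F_{t-2}$-measurable. Then $N_{-1}\le CQ_0T_0$ and $|y_0|\le C\sigma_k\prod_{0<u<k}D_u$, so

$$\|Z_k\|\le\frac{N_{k-1}}{\sigma_k}\le CQ_0\frac{T_0}{|y_0|}\prod_{0\le u<k}R_uD_u .$$

In both cases, (A.2), (A.10) and the Cauchy–Schwarz inequality give
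$$E\{(1+\eta_0^2)\iota_k\mid\mathcal F_{-1}\}\le C(Q_0/\gamma_n)^c$$
for all small $c$. Since $\iota_0$ is $\mathcal F_{-1}$-measurable, (A.12) with $z=\gamma_n$ completes the proof. ∎

*Proof of Theorem 3(ii).* Let
$$\Delta_n=\Big(\gamma_n^{-2}\sum_{t=1}^nZ_tZ_t',\ \gamma_n^{-1}\sum_{t=1}^nZ_t\eta_t\Big),$$
and define $\tilde\Delta_n$ likewise from the i.i.d. copies.

*Step 1: tightness.* For $M\ge1$, (A.12) gives $nE\min(\|Z_t\|^2/\gamma_n^2,M^2)\le CM$. Thus $\max_{t\le n}\|Z_t\|>M\gamma_n$ has probability at most $C/M$. After truncation at this level, the first component of $\Delta_n$ has expected norm at most $CM$. The second is a martingale with second moment at most $CM$. So $\Delta_n$ is tight, and likewise $\tilde\Delta_n$. The same argument with $M=1$ shows that any deterministic set of $o(n)$ indices contributes $o_p(1)$ to $\Delta_n$.

*Step 2: characteristic functions.* Let $\psi_t$ be a fixed real linear functional of the $t$th summand of $\Delta_n$, and put $\pi_t=e^{\mathrm i\psi_t}-1$. Then
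$$|\pi_t|^2\le C\iota_t(1+\eta_t^2),\qquad |E(\pi_t\mid\mathcal F_{t-1})|\le C\iota_t.$$
We use the identity

$$\exp\Big(\mathrm i\sum_{t\le l}\psi_t\Big)-1-\sum_{t\le l}\pi_t=\sum_{t\le l}\pi_t\Big\{\exp\Big(\mathrm i\sum_{u<t}\psi_u\Big)-1\Big\},$$

where the sums start at 1. By the Cauchy–Schwarz inequality and Lemma 7,

$$\Big|E\exp\Big(\mathrm i\sum_{t\le l}\psi_t\Big)-1-lE\pi_1\Big|\le C\sum_{u<t\le l}E(\iota_t|\pi_u|)\le Cl^2n^{-1-c}.$$

Now apply Bernstein's method, with blocks of length $l=\lceil(\ln n)^3\rceil$ separated by gaps of length $\lceil(\ln n)^2\rceil$. The omitted indices are negligible by Step 1. By Assumption 4, the characteristic function factorizes over the blocks up to $o(1)$.

Since $nE\pi_1=O(1)$, the characteristic function of $\Delta_n$ is $\exp(nE\pi_1)+o(1)$. That of $\tilde\Delta_n$ is $(1+E\pi_1)^n=\exp(nE\pi_1)+o(1)$. Hence the two tight sequences have the same limits along the same subsequences.

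*Step 3: nonsingularity.* Take $z=\epsilon\gamma_n$ with $0<\epsilon<1$, and put $e_n=nE\min(|y_t|,z)\ge\epsilon\gamma_n^2$. The matrix $\tilde J_n$ dominates $\sum_t\tilde Z_t^{(z)}\tilde Z_t^{(z)\prime}$. By (A.13), the mean of this sum is at least $ce_nI_{p-1}$. By (A.12), its entries have variance at most $Cz^2e_n$.

Chebyshev's inequality shows that the least eigenvalue of $\tilde J_n$ exceeds $c\epsilon\gamma_n^2/2$ with probability at least $1-Cz^2/e_n\ge1-C\epsilon$. So the matrix component of every limit in Step 2 is almost surely nonsingular.

*Step 4: the estimator.* Put $\hat\lambda_t=\lambda_t(\hat h)$. Theorem 2(iii) and boundedness of $B_t$ give $\max_t|\hat\lambda_t-1|=O_p(n^{-1/2})$ and $\hat\alpha_{1n}-\alpha_{10}=O_p(n^{-1/2})$. In particular,
$$\hat J_n=\sum_t\hat\lambda_t^2Z_tZ_t'=\sum_tZ_tZ_t'+o_p(\gamma_n^2).$$
Theorem 1(i) with $r=1$ gives $E\|Z_t\|<\infty$. Since $\theta_0$ is an interior point, the likelihood equations for $\alpha_*$ hold eventually, and they give

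$$\hat J_n(\hat\alpha_{*n}-\alpha_{*0})=\sum_t\hat\lambda_t^2Z_t\{\eta_t-(\hat\alpha_{1n}-\alpha_{10})A_{t1}\}=\sum_tZ_t\eta_t+O_p(\sqrt n).$$

As $\sqrt n=o(\gamma_n)$, Steps 2 and 3 and the continuous mapping theorem along subsequences prove (ii). ∎

*Proof of Theorem 3(iii).* The $\tilde\eta_t$ are independent of all the $\tilde Z_t$. Given the latter, each coordinate of $\gamma_n\tilde J_n^{-1}\sum_t\tilde Z_t\tilde\eta_t$ is a weighted sum of the $\tilde\eta_t$. Its squared weights add up to a diagonal entry of $\gamma_n^2\tilde J_n^{-1}$, which is bounded away from zero in probability by Step 1.

A weighted sum of independent variables with density $f$, whose squared weights add up to one, has density at most $\sqrt2\sup f$ (Rudelson and Vershynin, 2015, Theorem 1.2). Hence no coordinate of a subsequential limit has an atom at zero. With (ii), this proves the first claim.

If $\eta_t$ is normal, then $\tilde J_n^{-1/2}\sum_t\tilde Z_t\tilde\eta_t$ is exactly $N(0,I_{p-1})$, and the second claim follows from (ii). ∎
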